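# Equilibration of Conforming Populations with Three or More Choices: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of coordinating agents almost surely equilibrates under random asynchronous activation, regardless of who observes whom. We ask how far such an agent-by-agent guarantee extends. With $m\ge3$ choices, a coordinating agent turns out to be constant or to copy one fixed agent. The definition, however, splits into two much weaker conditions. A satisfied *bandwagon* agent who sees others move to one choice can only stay or join them. A satisfied *loyal* agent stays as long as nobody abandons her choice. Each condition guarantees equilibration, and our main result is that there is no third possibility among *conforming* rules. These are the deterministic rules under which an agent is satisfied right after revising, stays satisfied when others join her, and adopts a unanimous choice. For $m\ge3$, a family of conforming rules that is closed under relabeling the choices equilibrates on every directed network, with repeated observations allowed, if and only if all its rules are bandwagon or all are loyal. Otherwise some population of $O(m^6)$ agents has a state from which no activation sequence reaches an equilibrium. As applications, we obtain exact equilibration criteria for threshold rules and for best response in pure coordination games.

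**Index Terms.** Decision-making populations, coordinating, conforming, network games, best response, equilibration, dichotomy.

## I. Introduction

People who select a messaging service, a technical standard, or a political party usually face more than two options, and they lean towards the options of those they observe. Will their revisions ever stop? If observation is not mutual, there is in general no potential function to answer this. One would then like a condition that can be checked for each individual separately and that guarantees equilibration however the individuals are connected.

For two choices, monotonicity is such a condition. A monotone Boolean network can reach a fixed point from every state [2], and one activation sequence of cubic length works for all such networks [3]. For more choices, positive results typically rely on extra structure, such as an ordering of the choices [4] or a special network. Without it, games with positive externalities may have no equilibrium [5], [6]. For instance, coordination games on directed graphs are weakly acyclic with two colors or on certain classes of graphs, but can lack an equilibrium with three colors [7].

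Sakhaei, Maleki and Ramazi [1] proposed a condition that treats all choices alike and makes sense for any number of them. They called an agent *coordinating* if her tendency can move to a choice only when somebody has moved to that choice, and they proved that populations of such agents almost surely equilibrate. They observed that best-responders with positive diagonal payoff matrices need not be coordinating, and left extensions of the notion open. This suggests a question that, to our knowledge, has not been asked: *what are all the agent-by-agent conditions that treat the choices alike and guarantee equilibration?*

We answer it for conforming rules (Definition 1) on directed networks in which an agent may count the same neighbor several times. With two choices, every conforming rule qualifies. With three or more, we show that the condition of [1] admits only constant agents and copiers, but that it has two weakenings, the *bandwagon* and the *loyal* condition, each of which suffices for equilibration. We then prove that these give the only two maximal families. In particular, a conforming rule that is not bandwagon and a conforming rule that is not loyal can always be combined, after relabeling, into a population that never settles. Incompatibility appears already in the simplest game. In the pure coordination game with three strategies, best-responders who each make three observations equilibrate on every network, as do those who each make four, but a mixture of the two need not.

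The sufficiency proof adapts the induction of [1]. The main work is necessity, where a non-equilibrating population has to be assembled from two rules about which almost nothing is known. For this we borrow an idea from asynchronous circuits [8]: every switch should be acknowledged by a later one.

## II. Conforming Populations

We use the model of [1]. The agents $\mathcal N=\{1,\dots,n\}$, $n\geq 2$, choose from a set $\mathcal C$ of $m$ choices. At state $x\in\mathcal C^n$, agent $i$ *tends to* the choice $f_i(x)$, and she is *satisfied* if $f_i(x)=x_i$. An *equilibrium* is a state at which everyone is satisfied. At each time, one agent $i$ becomes active and replaces $x_i$ by $f_i(x)$. In a *random activation sequence*, the active agents are drawn independently, and at each time every agent has probability at least some fixed $\kappa>0$.

To separate behavior from the network, we define a *rule* with $k$ inputs as a map $g:\mathcal C\times\mathcal C^k\to\mathcal C$. Here $g(s,y)$ is the tendency of an agent who has choice $s$ and makes the *observation* $y$. Agent $i$ *uses* $g$ if
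$$f_i(x)=g\big(x_i,(x_{j_1},\dots,x_{j_k})\big)$$
for some agents $j_1,\dots,j_k\ne i$, not necessarily distinct. Every protocol $f_i$ arises from a rule that observes all the other agents.

A family $\mathcal G$ of rules is *equilibrating* if every population whose agents use rules from $\mathcal G$ almost surely reaches an equilibrium, from every initial state and under every random activation sequence. A *trap* for $\mathcal G$ is such a population together with a state from which no activation sequence reaches an equilibrium. The family is *closed under relabeling* if, with $g$, it contains the rule $(s,y)\mapsto\sigma g(\sigma^{-1}s,\sigma^{-1}y)$ for every permutation $\sigma$ of $\mathcal C$. Individual rules in such a family may still favor particular choices.

Write $y\le_v z$ if $z$ is obtained from $y$ by changing some entries, possibly none, to $v$.

**Definition 1 (Conforming rule).** A rule $g$ is *conforming* if, for all choices $s,v$ and observations $y,z$:

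- **(C1)** $g(g(s,y),y)=g(s,y)$;
- **(C2)** if $g(s,y)=s$ and $y\le_s z$, then $g(s,z)=s$;
- **(C3)** $g(s,(v,\dots,v))=v$.

So the agent is satisfied right after revising, is not put off by others joining her, and yields to unanimity. For example, a best-responder with a positive diagonal payoff matrix is conforming if she keeps her strategy whenever it is a best response.

**Definition 2 (Bandwagon and loyal rules).** A rule satisfying (C1) is *bandwagon* if
$$g(s,y)=s,\quad y\le_v z\quad\Longrightarrow\quad g(s,z)\in\{s,v\},\tag{B}$$
and it is *loyal* if
$$g(s,y)=s,\quad \{j:y_j=s\}\subseteq\{j:z_j=s\}\quad\Longrightarrow\quad g(s,z)=s.\tag{L}$$

Each of (B) and (L) implies (C2), and for $m=2$ the three conditions coincide. A *copier* is a rule of the form $g(s,y)=y_j$. It is conforming, bandwagon and loyal.

**Example 1.** Consider two rules with two inputs. Under the first, the agent adopts the observed choice if the two inputs agree, and otherwise stays. Under the second, she stays if either input shares her choice, and otherwise copies the first input. Both are conforming. The first is bandwagon and the second is loyal. For $m=2$ they are the same rule.

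### A. Coordinating versus bandwagon and loyal protocols

For states $y,z$, let $\mathcal K(z,y)=\{z_j:z_j\ne y_j\}$. A protocol $f_i$ is *coordinating* [1] if
$$f_i(z)\in\{f_i(y)\}\cup\mathcal K(z,y)\qquad\text{for all }y,z\in\mathcal C^n.\tag{1}$$
A coordinating agent is both bandwagon and loyal. Applying (1) to her own switch gives (C1), and applying it with $\mathcal K(z,y)\subseteq\{v\}$ gives (B). For (L), exchange $y$ and $z$ in (1) and note that $s\notin\mathcal K(y,z)$.

Having both properties is very restrictive. The following is a variant of the decisive-set argument for Arrow-type theorems [9], [10].

**Proposition 1.** Let $m\ge3$. A conforming rule that is both bandwagon and loyal is a copier. A coordinating protocol is either constant or of the form $f_i(x)=x_j$.

*Proof.* Fix $s$. By (L), whether $g(s,y)=s$ depends only on $T=\{j:y_j\ne s\}$, and the equality persists when $T$ shrinks. By (C3), it holds for $T=\emptyset$ and fails when $T$ contains all indices. Take a minimal $T$ for which it fails.

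Suppose $|T|\ge2$. Split $T$ into two nonempty parts, and let $y$ equal $c$ on one part, $c'$ on the other, and $s$ elsewhere, with $s,c,c'$ distinct. Resetting either part to $s$ satisfies the agent. So (B) gives $g(s,y)\in\{s,c\}\cap\{s,c'\}=\{s\}$, a contradiction. Hence $T=\{j_s\}$, and $g(s,y)=s$ implies $y_{j_s}=s$.

If the indices $j_s$ were not all equal, we could choose $y$ with $y_{j_s}\ne s$ for every $s$. No choice would satisfy the agent at $y$, contradicting (C1). So they all equal some $j$, and (C1) gives $g(s,y)=y_j$.

Now let $f_i$ be coordinating and put $g(s,y)=f_i(y)$ for $y\in\mathcal C^n$. This rule satisfies (C1) trivially, and (B) and (L) as above. If $f_i(v,\dots,v)=c\neq v$, then (1) with $z=(v,\dots,v)$ gives $f_i\equiv c$. Otherwise (C3) holds and the first statement applies. ∎

In particular, the most-frequent-choice protocol of [1, Example 3] is not coordinating in general, contrary to what is stated there.

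## III. Convergence

Let $\mathcal D_q=(q,q-1,\dots,1)$, and let $\mathcal S_{q+1}$ consist of $q+1$ followed by $q$ copies of $\mathcal D_q$. The sequence $\mathcal S=(\mathcal S_1,\dots,\mathcal S_n)$ has length $O(n^3)$ and is the one used in [1]; compare also [3].

**Theorem 1.** Suppose that all agents of a population use bandwagon rules, or that all use loyal rules. Then the population reaches an equilibrium under $\mathcal S$ from every initial state. Consequently, it almost surely equilibrates under every random activation sequence.

*Proof.* Assume that agents $1,\dots,q$ are satisfied at the start of $\mathcal S_{q+1}$. We show that agents $1,\dots,q+1$ are satisfied at its end. This is clear if agent $q+1$ does not switch, so suppose she switches from $a$ to $b$.

*Bandwagon agents.* Suppose that all switches so far in $\mathcal S_{q+1}$ were to $b$. By (B), an agent $i\le q$ who has not switched tends to her own choice or to $b$. An agent who has switched is satisfied, by (C1) and (B) with $s=v=b$. Hence the next switch is also to $b$.

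*Loyal agents.* Suppose that all switches so far were away from $a$. Then, for each $s\ne a$, the set of agents choosing $s$ has only grown. By (L), an agent $i\le q$ who started at such an $s$ is satisfied. By (C1) and (L), so is every agent who has switched. Hence the next switch is also away from $a$.

In both cases, an agent who switches remains satisfied for the rest of $\mathcal S_{q+1}$. If some copy of $\mathcal D_q$ produces no switch, agents $1,\dots,q$ are satisfied from then on. Otherwise all $q$ of them have switched, and again they are satisfied. This completes the induction.

Finally, disjoint blocks of $|\mathcal S|$ random activations equal $\mathcal S$ independently, each with probability at least $\kappa^{|\mathcal S|}$. ∎

Condition (C3) was not needed, so by Section II-A, Theorem 1 contains the convergence theorem of [1].

## IV. Maximality

We now prove the converse for conforming rules. Throughout Subsections A–D, $m\ge3$ and $\mathcal G$ is a family of conforming rules that is closed under relabeling and contains a rule that is not loyal and a rule, possibly the same, that is not bandwagon. Our goal is a trap.

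The idea is as follows. A rule that is not loyal lets a switch away from one choice trigger a switch away from another. A rule that is not bandwagon does the same for switches towards a choice. Together they let any kind of switch wait for any other. We use this to build a population that executes a periodic program in which no agent can get far ahead of the rest.

By (C3), an agent whose inputs are all wired to one agent copies that agent. Two agents who copy each other and start at $c$ stay at $c$ forever. We call them *anchors* and include a pair for each $c$.

### A. Relays

Consider an agent whose inputs are wired to anchors and to one further agent. Let $\rho(s,a)$ be her tendency when she has choice $s$ and that agent has choice $a$. We call her a *relay* if, for some $\ell\in\{2,3\}$, there are tuples $(a_j)$ and $(b_j)$, indexed by $\mathbb Z_\ell$, such that each has distinct entries, the two differ in exactly one position, and
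$$\rho(b_{j-1},a_j)=b_j\qquad\text{for all }j\in\mathbb Z_\ell.$$
By (C1), we then also have $\rho(b_j,a_j)=b_j$.

**Lemma 1.** If $\mathcal G$ admits a relay, it has a trap with $O(m)$ agents.

*Proof.* The two tuples involve $\ell+1$ choices, so $m>\ell$. By relabeling and shifting indices, there is a relay for any two $\ell$-tuples of distinct choices that differ in exactly one position.

Any tuple of distinct choices can be turned into any other by at most $2\ell$ such changes: fix the positions one by one, first replacing the required entry by an unused choice if it occurs elsewhere. So there are tuples $T_0,\dots,T_L$, with $2\le L\le2\ell$, such that consecutive ones differ in exactly one position and $T_L(j)=T_0(j+1)$ for all $j$. Let agent $i\in\{1,\dots,L\}$ be a relay from $T_{i-1}$ to $T_i$ who observes agent $i-1$, with agent $1$ observing agent $L$.

For $j\in\mathbb Z_\ell$ and $0\le h<L$, let $(j,h)$ be the state at which agent $i$ has choice $T_i(j+1)$ if $i\le h$, and $T_i(j)$ otherwise. At this state, agent $h+1$ is the only unsatisfied agent. Her switch leads to $(j,h+1)$, or to $(j+1,0)$ if $h+1=L$. So no equilibrium is ever reached. ∎

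For the rest of Subsections A–D, **we assume that $\mathcal G$ admits no relay.**

**Lemma 2.** If $g\in\mathcal G$ and $y\in\{p,q\}^k$, then $g(p,y)\in\{p,q\}$.

*Proof.* Suppose $g(p,y)=r\notin\{p,q\}$. Wire the inputs with $y_j=p$ to an anchor at $p$, and the others to one agent. Then $\rho(p,q)=r$, and $\rho(r,p)=p$ by (C3). This is a relay from $(p,q)$ to $(p,r)$. ∎

### B. Gates and witnesses

Name two distinct choices $0$ and $1$. A *gate* is an agent who observes anchors and two further agents, and who behaves as follows while all three have choices in $\{0,1\}$. Her tendency lies in $\{0,1\}$. She switches from $0$ to $1$ exactly when both agents are at $1$. She stays at $1$ if both are at $1$, and leaves $1$ if both are at $0$.

The gate is of *type I* if she leaves $1$ only when the first agent is at $0$. It is of *type II* if she leaves $1$ whenever either agent is at $0$, so that she computes the Boolean conjunction. Up to exchanging the two agents, every gate is of one of these types.

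**Lemma 3.** $\mathcal G$ provides gates, all of the same type, for all ordered pairs of distinct choices.

*Proof.* By relabeling, it suffices to find one gate. Let $g\in\mathcal G$ be a rule that is not loyal, and hence not a copier. Call an index set $J$ *$(p,q)$-winning* if $g(p,y)=q$ for the observation $y$ that equals $q$ on $J$ and $p$ elsewhere. By Lemma 2 and (C2), supersets of winning sets are winning. By (C3), the full set is winning and the empty set is not.

Suppose some minimal $(p,q)$-winning set has at least two elements. Split it between two observed agents, and wire the remaining inputs to an anchor at $p$. By Lemma 2, (C1) and (C3), this is a gate with $0=p$ and $1=q$.

Suppose instead that all minimal winning sets are singletons. Let $\{i\}$ be $(p,q)$-winning and $\{j\}$ be $(q,p)$-winning. Then $i=j$. Indeed, otherwise the observation with $q$ at $i$ and $p$ elsewhere would move the agent from $p$ to $q$ and also from $q$ to $p$, contradicting (C1). So each pair of choices has a unique such index $\delta(p,q)=\delta(q,p)$. By (C2),
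$$g(p,y)=p\quad\Longrightarrow\quad y_{\delta(p,q)}\ne q\ \text{ for every }q\ne p.\tag{2}$$

If $\delta$ were constant, (2) and (C1) would make $g$ a copier. So we can split the indices into two blocks, each containing a value of $\delta$. Color each pair of choices by the block containing its index. Since both colors occur, some triangle has both colors. Thus there are distinct $p,q,r$ with $\delta(p,q)$ and $\delta(p,r)$ in one block and $\delta(q,r)$ in the other.

Wire the latter block to an anchor at $r$ and the former to one agent. Then $\rho(r,p)=p$, because the former block is $(r,p)$-winning. The choice $c=\rho(p,q)$ is neither $p$ nor $q$, by (C1) and (2). Also $\rho(c,r)=r$ by (C3). If $c=r$, this is a relay from $(p,q)$ to $(p,r)$. Otherwise it is a relay from $(p,q,r)$ to $(p,c,r)$. Both are excluded. ∎

Next we put the failures of (L) and (B) into a convenient form. Let $z^{v\to p}$ denote $z$ with every entry $v$ replaced by $p$.

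**Lemma 4.**

(a) There are $g\in\mathcal G$, distinct choices $p,u,v$, a choice $q\ne p$, and observations $y,z$ with $g(p,y)=p$ and $g(p,z)=q$, such that $z$ is obtained from $y$ by changing one entry from $u$ to $v$.

(b) There are $g\in\mathcal G$, distinct choices $p,q,v$, and an observation $z$ in which $v$ occurs, such that $g(p,z^{v\to p})=p$ and $g(p,z)=q$. Moreover, $g(q,z')\in\{q,v\}$ whenever $z'$ is obtained from $z$ by replacing all occurrences of some choices by $v$.

*Proof.* (a) Take a failure of (L), with $s=p$, and change the entries one at a time. Consider the first change $u\to v$ after which the agent is unsatisfied. We have $u\ne p$ by the hypothesis of (L), and $v\ne p$ by (C2).

(b) Take a rule $g$ that is not bandwagon. Call $(s,v,z)$ a *violation* if $g(s,z^{v\to s})=s$ and $g(s,z)\notin\{s,v\}$. In a violation, $v\neq s$ and $v$ occurs in $z$. Every failure of (B) gives a violation, since $y\le_vz$ implies $y\le_sz^{v\to s}$ and (C2) applies.

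Choose a violation $(p,v,z)$ in which $z$ has the fewest distinct entries, and let $q=g(p,z)$. Then $g(q,z)=q$ by (C1). If $z'\ne z$ is as in the statement, it has fewer distinct entries than $z$, and $z\le_vz'$. So $g(q,z')\notin\{q,v\}$ would give a violation $(q,v,z')$, contradicting minimality. ∎

### C. Timetables

We need a way to certify that a population is a trap. Put $M=5m(m-1)$ and $\varepsilon=1/(M+1)$.

Every agent other than the anchors will have a *timetable*, which is a doubly infinite sequence of *events*. An event $e$ is a switch that starts from the choice at which the previous event ended, together with a *window* $[e^-,e^+]$ whose endpoints lie in $\varepsilon\mathbb Z$. If the window is a single point $t$, the event is *at* $t$. All timetables have period $14$. These nominal times are only bookkeeping and are unrelated to the activation times. Write
$$e\prec e'\quad\text{if}\quad e^++1\le e'^{\,-}.$$
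Successive events of an agent must be ordered by $\prec$.

For each agent, we partition the events of the agents she observes into a sequence of finite *batches*, so that every event of a batch precedes, in the sense of $\prec$, every event of the next. Some batches are *idle*. The others correspond, in order, to her own events. The members of the batch of $e$ are the *causes* of $e$, and $e$ must precede every event of the next batch.

A *part* of a batch is a nonempty subset that is downward closed under $\prec$ within the batch. The agent's response to a part is her tendency when she has the choice that her timetable prescribes before the batch, and when all earlier batches and that part have been carried out. She is *well wired* if:

- **(W1)** every part of an idle batch leaves her satisfied;
- **(W2)** every part of the batch of $e$ either leaves her satisfied or makes her tend to carry out $e$. In the latter case the part is called *enabling*. The whole batch is enabling;
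- **(W3)** the batch of $e$ is a single event, or consists of switches to the choice at which $e$ ends.

We say that $e$ *awaits* $e'$ if $e'$ belongs to every enabling part for $e$, and we extend this relation by transitivity.

**Lemma 5.** Suppose that all agents other than the anchors are well wired, and that:

- **(T1)** every cause $c$ of an event $e$ has $c^+\le e^+$, and the cause relation has no cycle;
- **(T2)** every event $e$ either awaits all events $e'\prec e$, or has in each enabling part a cause $c$ with $c^-\ge e^-$.

Then the population, with a suitable initial state, is a trap.

*Proof.* A *cut* is a set $H$ of events that is downward closed under $\prec$ and is neither empty nor everything. It contains all sufficiently early events and no sufficiently late ones. So it defines a state $x(H)$, at which each agent has carried out exactly her events in $H$.

Call $H$ *legal* if it contains an enabling part for each of its events. A legal cut contains everything that its events await. By (T1) and (W2), the cut $\{e:e^+\le0\}$ is legal. We show that $x(H)$ is never an equilibrium for legal $H$, and that every switch leads to another state of this form.

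Fix a legal cut $H$ and an agent, and consider the last of her batches that meets $H$. The earlier batches lie in $H$, and so do her events that correspond to them, by downward closure. Her events that correspond to later batches are not in $H$, by legality. If the batch is idle, she is satisfied by (W1). Otherwise it is the batch of an event $e$.

If $e\in H$, then $H$ contains an enabling part. After that part and $e$, she is satisfied by (C1). She remains so after any further events of the batch, by (W3) and (C2). If $e\notin H$, then by (W2) she is unsatisfied exactly when the causes in $H$ form an enabling part, and she then tends to carry out $e$.

So every switch from $x(H)$ carries out an event $e\notin H$ that has an enabling part in $H$. Either alternative in (T2) shows that $H$ contains all $e'\prec e$. Hence $H\cup\{e\}$ is a legal cut, and it describes the new state.

Finally, consider the finitely many events outside $H$ with the least value of $e^+$. By (T1), one of them, say $e$, has all its causes in $H$. The later batches of its agent do not meet $H$, since $e$ precedes them. By (W2), that agent is unsatisfied. ∎

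### D. Construction of the trap

The population consists of the anchors and four further groups of agents. We describe each agent relative to a convenient origin of time, and include all translates by multiples of $\varepsilon$, modulo $14$.

**Clocks.** For distinct $p,q$ and each $d\in\{5,\dots,9\}$, there is a *clock* with events $p\to q$ at $0$ and $q\to p$ at $d$. We include one agent for each timetable of this form. A clock event $p\to q$ after which $q$ is held for $d$ units has *type* $(p,q,d)$. There are $M$ types, and there is exactly one clock event of each type at each time in $\varepsilon\mathbb Z$. The clocks will be wired last.

**Triads.** For distinct $p,q,v$, there is a *triad* with events $p\to q$ at $0$, $q\to v$ at $4$, and $v\to p$ at $9$. We call these her first, second and third events. Thus every timetable with exact times that cycles through three choices, holding one for $4$ units and the others for $5$, belongs to a triad. She uses the rule of Lemma 4(b), relabeled to match $p,q,v$, and her input $j$ is wired as follows.

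| $z_j$ | Observed agent | Events of that agent |
|---|---|---|
| $v$ | clock | $p\to v$ at $0$; $v\to p$ at $9$ |
| $p$ | clock | $p\to v$ at $4$; $v\to p$ at $9$ |
| $c\notin\{p,v\}$ | triad | $p\to c$ at $-1$; $c\to v$ at $4$; $v\to p$ at $9$ |

The batches are the groups of simultaneous events.

- The batch at $-1$ is idle by (C2), since it leads from $(p,\dots,p)$ to $z^{v\to p}$.
- The batch at $0$ is a single event. It produces $z$ and causes $p\to q$.
- The batch at $4$ causes $q\to v$, with (W2) given by Lemma 4(b) and (C3).
- The batch at $9$ causes $v\to p$, with (W2) given by Lemma 2 and (C3).

So triads are well wired, and
$$\text{the first event awaits the simultaneous clock event of type }(p,v,9).\tag{3}$$
The triads in the last row of the table have their first event at $9$ and their third at $4$. Hence third events are caused only by clock events and first events, and second events only by clock events and third events.

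**Probes.** A *probe* converts one event of a *target* agent into a switch between two choices. She uses a rule with $g(p,y)=p$ and $g(p,z)=q\ne p$, where $z$ is obtained from $y$ by changing the entries in a set $J$ from $u$ to $v$. There are two kinds.

1. For each relabeled image $(p,q,u,v)$ of the quadruple in Lemma 4(a), and each event $u\to v$ of a triad whose remaining choice is $p$, there is a probe with that triad as target. Here $J$ is the changed entry. Let $d$ and $d'$ be the times for which the triad holds $v$ and $u$, respectively.
2. For all distinct $p,q,v$, there is a probe that uses the relabeled rule of Lemma 4(b), with $y=z^{v\to p}$, $J=\{j:z_j=v\}$ and $u=p$. Her target is the clock with $p\to v$ at $0$ and $v\to p$ at $5$. Put $d=d'=5$.

In both cases $d,d'\in\{4,5\}$, and the wiring is as follows.

| Input $j$ | Observed agent | Events of that agent |
|---|---|---|
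| $j\in J$ | target | $p\to u$ at $-d'$ (if $u\ne p$); $u\to v$ at $0$; $v\to p$ at $d$ |
| $j\notin J$, $y_j=p$ | anchor at $p$ | none |
| $j\notin J$, $y_j=q$ | clock | $p\to q$ at $-1$; $q\to p$ at $d+1$ |
| $j\notin J$, $y_j=c\notin\{p,q\}$ | triad | $p\to c$ at $1-d'$; $c\to q$ at $1$; $q\to p$ at $d+1$ |

The probe's events are $p\to q$ at $0$, and $q\to p$ with window $[d,d+1]$. Her batches are as follows, omitting empty ones.

- The batches at $-d'$, $1-d'$ and $-1$ are idle by (C2), since they lead from $(p,\dots,p)$ to $y$.
- The target's event at $0$ produces $z$ and causes $p\to q$.
- The batch at $1$ is idle by (C1) and (C2).
- The events at $d$ and $d+1$ together form the batch of $q\to p$. Every part of it contains the target's event, so the observation lies in $\{p,q\}^k$. Lemma 2 and (C3) give (W2).

So probes are well wired, and a probe's event at $0$ awaits the target's event at $0$.

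We *attach* each probe to the clock with $p\to q$ at $0$ and $q\to p$ at $d+1$. For $6\le d\le9$, we also attach the clock with $p\to q$ at $0$ and $q\to p$ at $d-1$ to the clock with $p\to q$ at $0$ and $q\to p$ at $d$. In every case, to each event of the clock at a time $t$ there corresponds the same switch of the attached agent, with a window contained in $[t-1,t]$.

**Lines.** Each clock $X$ heads a *line* of agents that have the timetable of $X$. Every event of a line agent will await the corresponding event of her predecessor. For each agent $Y$ attached to $X$, we extend the line from its current end $U$ to a new end $U'$ whose events also await those of $Y$.

Name the two choices $0$ and $1$ so that $X$ holds $1$ for $\ell\in\{5,6,7\}$ units. Write $\uparrow$ for $0\to1$ and $\downarrow$ for $1\to0$, and choose the origin so that $X{\uparrow}$ is at $0$ and $X{\downarrow}$ is at $\ell$.

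*Gates of type I.* Let $P$ be a gate with first input $U$ and second input $Y$. Let $U'$ be a gate with the roles of $0$ and $1$ exchanged, with first input $P$ and second input $Y$. Both have the timetable of $X$. For each of them, the two $\uparrow$ events of the inputs form one batch and the two $\downarrow$ events form the other. Both are well wired. The event $P{\uparrow}$ awaits $U{\uparrow}$ and $Y{\uparrow}$, and $P{\downarrow}$ awaits $U{\downarrow}$. The event $U'{\uparrow}$ awaits $P{\uparrow}$, and $U'{\downarrow}$ awaits $P{\downarrow}$ and $Y{\downarrow}$, as required.

*Gates of type II.* Now $\wedge$ is available, and so is $\vee$ by exchanging $0$ and $1$. Let $X^+$ be the clock with $\uparrow$ at $1$ and $\downarrow$ at $\ell+1$. We add the first four agents in the following table.

| Agent | Batches in one period | $\uparrow$ | $\downarrow$ |
|---|---|---|---|
| $P=U\wedge Y$ | $\{U{\uparrow},Y{\uparrow}\}$; $\{U{\downarrow},Y{\downarrow}\}$ | at $0$ | $[\ell-1,\ell+1]$ |
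| $Q=U\vee Y$ | $\{U{\uparrow},Y{\uparrow}\}$; $\{U{\downarrow},Y{\downarrow}\}$ | $[-1,0]$ | at $\ell$ |
| $R=P\vee X^+$ | $\{P{\uparrow}\}$; $\{X^+{\uparrow}\}$ idle; $\{P{\downarrow},X^+{\downarrow}\}$ | at $0$ | at $\ell+1$ |
| $U'=Q\wedge R$ | $\{Q{\uparrow},R{\uparrow}\}$; $\{Q{\downarrow}\}$; $\{R{\downarrow}\}$ idle | at $0$ | at $\ell$ |
| $W'=W\vee R$ | $\{W{\uparrow}\}$; $\{R{\uparrow}\}$ idle; $\{W{\downarrow},R{\downarrow}\}$ | at $\ell-8$ | at $\ell+1$ |

The event $U'{\uparrow}$ awaits $Q{\uparrow}$ and $R{\uparrow}$, and through the latter it awaits $P{\uparrow}$, $U{\uparrow}$ and $Y{\uparrow}$. The event $U'{\downarrow}$ awaits $Q{\downarrow}$, and hence $U{\downarrow}$ and $Y{\downarrow}$. Also $R{\downarrow}$ awaits $P{\downarrow}$.

It remains to make some event await $R{\downarrow}$. After all attached agents of all clocks have been treated, we do the following for each agent $R$. Take the clock with $\uparrow$ at $\ell-8$ and $\downarrow$ at $\ell+1$, and extend its line from the current end $W$ by the agent $W'$ in the last row. The events of $W'$ await those of $W$, and $W'{\downarrow}$ awaits $R{\downarrow}$. Since $5\le\ell\le7$, the batches in every row are ordered as required, and all five agents are well wired.

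**Wiring the clocks.** Finally, for each clock $X$, the clock whose timetable is that of $X$ delayed by $\varepsilon$ copies the last agent in the line of $X$. Her batches are single events, and she is well wired.

**Lemma 6.** Every clock event $e$ awaits every event $e'\prec e$.

*Proof.* For types $\theta,\theta'$, write $\theta\Rightarrow\theta'$ if, for every $t$, the clock event of type $\theta$ at $t+\varepsilon$ awaits the clock event of type $\theta'$ at $t$. The lines give $\theta\Rightarrow\theta$. The attached clocks give
$$(p,q,d)\Rightarrow(p,q,d-1)\qquad(6\le d\le9).\tag{4}$$
The probes of the second kind give
$$(p,q,6)\Rightarrow(p,v,5)\qquad(p,q,v\text{ distinct}).\tag{5}$$
Consider a probe of the first kind whose target event $u\to v$ is the first event of a triad, so that $d=4$. By (3), that event awaits a clock event of type $(u,p,9)$. Hence
$$(p,q,5)\Rightarrow(u,p,9)\tag{6}$$
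for every relabeled image $(p,q,u,v)$ of the quadruple in Lemma 4(a). By relabeling, for all $p\ne q$ there is a $u$ satisfying (6), and for all $p\ne u$ there is a $q$ satisfying (6).

We claim that the digraph $\Rightarrow$ is strongly connected. By (4) and (6), every type leads to one of the form $(p,w,9)$. From there, (4) and (5) lead to $(p,q,5)$ for every $q\ne p$, and then (6) leads to $(u,p,9)$ for every $u\ne p$. Applying this at most twice, we reach every type with last entry $9$, and by (4) every type.

The digraph has $M$ vertices and a loop at each of them. So any two types are joined by walks of every length at least $M$. Since $M\varepsilon=1-\varepsilon$, a clock event at $t$ awaits all clock events at times up to $t-1+\varepsilon$.

Moreover, every event $e'$ is awaited by a clock event at $e'^{\,+}+\varepsilon$. For clocks, probes and the agents introduced with the lines, this follows from the construction of the lines. For triads, it follows because each of their events is awaited by the simultaneous event of a probe. If $e$ is at $t$ and $e'\prec e$, then $e'^{\,+}+\varepsilon\le t-1+\varepsilon$, and the lemma follows. ∎

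### E. The dichotomy

**Theorem 2.** Let $m\ge3$, and let $\mathcal G$ be a family of conforming rules that is closed under relabeling. The following are equivalent.

1. $\mathcal G$ is equilibrating.
2. Every population using rules from $\mathcal G$ reaches an equilibrium under $\mathcal S$ from every initial state.
3. All rules in $\mathcal G$ are bandwagon, or all rules in $\mathcal G$ are loyal.

If these conditions fail, $\mathcal G$ has a trap with $O(m^6)$ agents, regardless of the numbers of inputs of its rules.

*Proof.* Theorem 1 and its proof give $3\Rightarrow2\Rightarrow1$. Suppose that 3 fails. If $\mathcal G$ admits a relay, Lemma 1 gives a trap. Otherwise we apply Lemma 5 to the population of Subsection D, whose agents are well wired.

For (T1), the listed windows give $c^+\le e^+$ for every cause $c$ of every event $e$, with strict inequality when $e$ is a clock event. So a cycle of causes contains no clock event. Every other event has its causes earlier in the following order: clock events; first, third and second events of triads; events of probes; and events of the remaining agents in their order of construction. Hence there is no cycle.

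For (T2), clock events satisfy the first alternative by Lemma 6. All other events satisfy the second:

- For triads, and for a probe's switch $p\to q$, the causes are simultaneous with the event.
- For a probe's switch $q\to p$, every part contains the target's event at $d$.
- For $P{\downarrow}$ and $Q{\uparrow}$ in type II, the window starts no later than that of either cause.
- Every remaining event is at an exact time and has, in every enabling part, a cause at the same time.

So the population is a trap. There are $14/\varepsilon=O(m^2)$ translates. Hence there are $O(m^4)$ clocks, $O(m^5)$ triads and $O(m^6)$ probes, and each attachment adds at most five agents. ∎

**Corollary 1.** For $m\ge3$, there are exactly two maximal equilibrating families of conforming rules that are closed under relabeling: the conforming bandwagon rules and the conforming loyal rules. Their intersection is the set of copiers.

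*Proof.* Combine Theorem 2 with Proposition 1. By Example 1, each of the two families contains a rule that is not a copier, so neither contains the other. ∎

In particular, the two rules of Example 1, which coincide for two choices, together admit a trap as soon as there is a third.

**Remark 1.** Closure under relabeling cannot be dropped. On $\mathcal C=\{1,2,3\}$, the median of three inputs is conforming. It is not bandwagon, as the change $(1,1,2)\to(3,1,2)$ shows for $s=1$. It is not loyal, as $(1,2,3)\to(3,2,3)$ shows for $s=2$. Yet it is equilibrating, by the usual argument for ordered choices [4]: carry out upward switches until none is left, and then downward switches, which never create an upward tendency.

Nor can (C3) be dropped. Let an agent use the median rule at one designated choice, and keep every other choice forever. She satisfies (C1) and (C2) and switches at most once, so the relabelings of this rule form an equilibrating family. With designated choice $2$, the rule violates (L) as above. With designated choice $1$, it violates (B). The union of the two families is still equilibrating.

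## V. Examples in Network Games

Theorem 2 reduces a question about all networks to a test on single rules. Let $m\ge3$. In the rules below, a tie among the most frequent choices is resolved in favor of the one that appears first in the observation. Each rule then commutes with relabeling, so any set of them is closed under relabeling.

### A. Threshold rules

For $1\le\lambda\le\mu\le k$, define the rule $T(k,\lambda,\mu)$ with $k$ inputs as follows. The agent switches to a most frequent choice if fewer than $\lambda$ inputs share her choice and some choice occurs at least $\mu$ times. Otherwise she stays. This rule is conforming.

**Corollary 2.** For $m\ge3$, a family of threshold rules is equilibrating if and only if all its members satisfy $k<\lambda+\mu$, or all its members satisfy $k\ge\lambda+(m-1)(\mu-1)$.

*Proof.* By Theorem 2, it suffices to show that the first inequality characterizes (B) and the second (L).

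Let $k<\lambda+\mu$, $y\le_vz$, and $g(s,z)=q\notin\{s,v\}$. Then $q$ occurs at least $\mu$ times in $z$, and hence in $y$. So $s$ occurs at most $k-\mu<\lambda$ times in $y$, and the agent was unsatisfied at $y$. Thus (B) holds. If $k\ge\lambda+\mu$, take $k-\lambda$ entries $q$ followed by $\lambda$ entries $s$. Changing the last entry to a third choice makes the agent switch to $q$, so (B) fails.

Let $k\ge\lambda+(m-1)(\mu-1)$. Whenever $s$ occurs fewer than $\lambda$ times, another choice occurs at least $\mu$ times. So the agent is satisfied exactly when $s$ occurs at least $\lambda$ times, and (L) holds. If the inequality fails, then $\mu\ge2$, and $j=\min(\lambda-1,k-\mu)$ satisfies
$$\mu\le k-j\le(m-1)(\mu-1).$$
Take $j$ entries equal to $s$. The other entries can be spread so that the agent is satisfied, or concentrated on one choice so that she is not. Thus (L) fails. ∎

Equilibration is therefore not monotone in the number of observations. For fixed thresholds, it is guaranteed for small $k$ and for large $k$, and it fails precisely in the range $\lambda+\mu\le k<\lambda+(m-1)(\mu-1)$.

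### B. Myopic best response

Let $\mathrm{BR}_k$ be best response to $k$ inputs with the identity payoff matrix. The agent stays if her choice is among the most frequent ones, and otherwise switches to a most frequent one.

**Corollary 3.** For $m\ge3$, the rule $\mathrm{BR}_k$ is equilibrating if and only if $k\le2$, or $m=3$ and $k\le4$. For $m=3$, the family $\{\mathrm{BR}_3,\mathrm{BR}_4\}$ is not equilibrating.

*Proof.* The rule $\mathrm{BR}_1$ is a copier, and $\mathrm{BR}_2$ is the loyal rule of Example 1. For $m=3$, we have $\mathrm{BR}_3=T(3,2,2)$ and $\mathrm{BR}_4=T(4,2,2)$. So Corollary 2 gives the claims about these two rules and their mixture. We show that both (B) and (L) fail in all other cases.

For $k\ge4$, take $\lfloor k/2\rfloor$ entries $q$ followed by $\lceil k/2\rceil$ entries $s$. Change one entry $s$ to a third choice $v$ if $k$ is even, and two if $k$ is odd. The agent switches from $s$ to $q$, violating (B). For $k=3$ and $m\ge4$, use the change $(q,c,s)\to(q,c,v)$ with four distinct choices.

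For $k\ge5$, take $\lceil k/3\rceil$ entries $s$. The agent is satisfied if the other entries are split as evenly as possible between two choices, and unsatisfied if they all agree. This violates (L). For $k\in\{3,4\}$ and $m\ge4$, take one entry $s$, and let the others be either distinct or all equal. ∎

Thus, on directed networks with repeated observations, no agent-by-agent extension of the coordinating condition can cover all best-responders with positive diagonal payoffs. That such games can fail to equilibrate is in line with the examples of [6], [7]. Corollary 3 locates the exact boundary for the identity matrix.

## VI. Conclusion

With two choices, being drawn only towards a growing choice and being driven only from a shrinking one amount to the same property. With three or more they differ, and the coordinating condition, which demands both, leaves only constant agents and copiers. Either property alone guarantees equilibration. Among families of conforming rules that are closed under relabeling, nothing else does, and the two cannot be mixed.

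Our traps use directed networks and repeated observations, and we do not know the classification when observation must be mutual or the observed agents must be distinct. It also remains open to classify the families that are not closed under relabeling, where order-preserving rules enter, and those that violate one of (C1)–(C3).
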